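# The Price of Delayed Information Sharing in Output-Feedback LQG Control of Networks of Identical Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, the optimal average cost of output-feedback LQG control with delayed information sharing on networks of identical subsystems. The graph is arbitrary, the coupling has bounded norm, the weights and noise covariances are uniformly bounded and positive definite, and information travels at least as fast as the dynamics. For almost every subsystem model, the cost is comparable to an explicit sum over pairs of players, with constants independent of the size, topology and delays of the network. For these models the cost is also comparable to the state-feedback cost plus the estimation error. For every subsystem model, a rank test decides whether the cost per player is bounded over all such networks. An example shows that the cost can grow exponentially with the network size even when communication outruns the dynamics by any prescribed factor.

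## I. Introduction

Distributed LQG control is tractable when measurements are shared at least as fast as control actions spread through the plant. Linear strategies are then optimal [2], and their synthesis is convex [3]. Tractability, however, does not tell us whether the best controller is any good.

Feyzmahdavian, Gattami and Johansson [1] solved the finite-horizon output-feedback problem for three players on a one-way ring. They reported a loss below 2% relative to one-step sharing in their example, and left general networks and the infinite horizon as future work. Lamperski and Lessard [4] later solved the state-feedback problem on arbitrary graphs. Lamperski and Doyle [5] reduced output feedback on strongly connected graphs to a quadratic program. That program evaluates a given network, but does not show how the cost depends on the graph and the delays. Results on such dependence concern spatially invariant systems [6], [7] or the localization of state feedback [8], [9].

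In this paper we find the dependence for networks of identical subsystems, a class studied for example in [10]. The state matrix is $I\otimes A_0+M\otimes A_1$, where $M$ is any $m\times m$ matrix with $\|M\|\le1$. Player $i$ receives the measurements of player $j$ after $d_{ji}$ steps.

Our main contribution is the following formula. Suppose that information is at least as fast as the dynamics, and that the weights and covariances are uniformly bounded and positive definite. Then, for almost every node model $(A_0,A_1,B,C)$, the optimal cost over all measurable strategies satisfies

$$
J^\star\asymp m+\sum_{(\lambda,\sigma)}\sum_{i,j}|\lambda|^{2d_{ji}}\bigl|[(\sigma I-M)^{-1}]_{ij}\bigr|^2+\sum_{\mu}\sum_{i,j}|\mu|^{2d_{ji}}\bigl|[M^{d_{ji}}]_{ij}\bigr|^2 . \tag{1}
$$

Here $(\lambda,\sigma)$ runs over the finitely many complex pairs with $|\lambda|>1$ and $|\sigma|\le|\lambda|$ for which $\lambda$ is an uncontrollable or unobservable eigenvalue of $(A_0+\sigma A_1,B,C)$. The number $\mu$ runs over the eigenvalues of $A_1$ with $|\mu|\ge1$. Pairs of players with infinite delay are omitted. The implied constants do not depend on $m$, $M$ or the delays.

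Several ingredients are borrowed. The closed-loop equations, and the way a controller and an estimator are combined in them, come from system level synthesis [11]. Lower bounds by interpolation go back to Zames and Francis [12]. The rank condition we use is the stabilizability test for two-dimensional systems [13]. The new step is to reduce the problem on an arbitrary graph, where controllers need not commute with $M$, to interpolation at finitely many frequencies that depend only on the node model.

Section II states the problem. Section III introduces the hidden modes of a node model, and Section IV bounds the cost in terms of them. Section V contains the main results, Section VI gives examples, and Section VII concludes.

### A. Notation

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The variable $s$ denotes the unit delay. For $X(s)=\sum_{t\ge0}X_ts^t$ we put $\|X\|_2^2=\sum_t\|X_t\|_F^2$.

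The *bidisc* is $\{(s,r)\in\mathbb C^2:|s|\le1,\ |r|\le1\}$, and $\mathcal O$ is the ring of functions holomorphic in a neighborhood of it.

We write $a\lesssim b$ if $a\le cb$, where $c$ depends only on the node model and on the constant $\kappa$ in Assumption 1. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

## II. Problem Formulation

Consider $m$ subsystems

$$
\begin{aligned}
x_i(k+1)&=A_0x_i(k)+A_1\sum_{j=1}^mM_{ij}x_j(k)+Bu_i(k)+w_i(k),\\
y_i(k)&=Cx_i(k)+v_i(k),
\end{aligned}\tag{2}
$$

with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^q$ and $y_i\in\mathbb R^p$. The stacked noises $w$ and $v$ are independent, zero-mean, white and Gaussian, with covariances $W$ and $V$. We take $x(0)=w(-1)$.

The input $u_i(k)$ may be any measurable function of

$$
\mathcal I_i(k)=\{y_j(t):0\le t\le k-d_{ji},\ j=1,\dots,m\},
$$

where $d_{ji}\in\{0,1,2,\dots,\infty\}$. Let $J^\star\in[0,\infty]$ be the infimum of

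$$
J=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\mathbf E\left\{\begin{bmatrix}x(k)\\u(k)\end{bmatrix}^TQ\begin{bmatrix}x(k)\\u(k)\end{bmatrix}\right\}.
$$

**Assumption 1.**

(a) $\|M\|\le1$.

(b) $d_{ii}=0$, $d_{ji}\le d_{jl}+d_{li}$, and $d_{ji}\le1$ whenever $M_{ij}\ne0$.

(c) The eigenvalues of the symmetric matrices $Q$, $W$ and $V$ lie in $[\kappa^{-1},\kappa]$.

Any other bound on $\|M\|$ can be absorbed into $A_1$. Part (b) holds for the graph distances used in [1]. It also allows faster links and graphs that are not strongly connected. The matrices in (c) may be dense.

A *network* means a choice of $m,M,d,Q,W,V$ satisfying Assumption 1, with $\kappa$ fixed. In the *one-way ring*, $M$ is the cyclic shift $M_{i,i-1}=1$ and $d_{ji}=(i-j)\bmod m$. For $m=3$ this is the information pattern of [1].

## III. Hidden Mode Structure

### A. Hidden Modes of a Node Model

Let $r$ stand for one hop together with one time step, and define

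$$
Z(s,r)=I-sA_0-rA_1,\qquad L=\begin{bmatrix}Z&-sB\end{bmatrix},\qquad R=\begin{bmatrix}Z\\-C\end{bmatrix}.
$$

A point of the bidisc is *uncontrollable* if $\operatorname{rank}L<n$ there, and *unobservable* if $\operatorname{rank}R<n$. Points of either kind are called *hidden modes*, and they form the set $\mathcal H$.

A hidden mode with $s\ne0$ corresponds to an uncontrollable or unobservable eigenvalue $\lambda=1/s$ of $A_0+\sigma A_1$, where $\sigma=r/s$. The number $\sigma$ need not be an eigenvalue of $M$, so the plant (2) may well be controllable and observable. The hidden modes with $s=0$ are the points $(0,1/\mu)$, where $\mu$ is an eigenvalue of $A_1$ with $|\mu|\ge1$.

**Assumption 2.** $(A_0,B)$ is stabilizable, $(C,A_0)$ is detectable, and no hidden mode has $|s|=1$.

The first two conditions say exactly that no hidden mode has $r=0$. We call a node model *regular* if it satisfies Assumption 2 and the following two conditions:

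1. At each uncontrollable point, the gradients of the $n\times n$ minors of $L$ span $\mathbb C^2$. The same holds for $R$ at each unobservable point.
2. No uncontrollable point has the same $s$-coordinate as an unobservable point.

### B. Properties of Hidden Modes

Let $\mathfrak c$ and $\mathfrak o$ be the ideals of $\mathcal O$ generated by the $n\times n$ minors of $L$ and $R$, respectively.

**Lemma 1.** Under Assumption 2, $\mathcal H$ is finite. Let $\zeta$ run over the distinct $s$-coordinates of its points, and put

$$
\pi(s)=\prod_\zeta(s-\zeta),\qquad \pi_\zeta(s)=\frac{\pi(s)}{s-\zeta},\qquad g_\zeta(r)=\prod_{\rho:\,(\zeta,\rho)\in\mathcal H}(\rho-r).
$$

There is an integer $\nu\ge1$ such that $\pi^\nu$ and each $(\pi_\zeta g_\zeta)^\nu$ can be written as a product $f_cf_o$ with $f_c\in\mathfrak c$ and $f_o\in\mathfrak o$. For $\pi^\nu$, both factors can be taken to be polynomials in $s$ alone. For a regular model one can take $\nu=1$.

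*Proof:* See Appendix B.

**Lemma 2.** For fixed $n,q,p\ge1$, Lebesgue-almost every node model is regular. If $q,p\ge2$, almost every node model has no hidden mode with $s\neq0$.

*Proof:* See Appendix C.

### C. Hidden Modes on a Network

By Assumption 1(b), $[M^l]_{ij}=0$ for $l<d_{ji}$. For finite $d_{ji}$ we therefore have the identity of rational functions

$$
\gamma_{ij}(s,r):=s^{-d_{ji}}\bigl[(rI-sM)^{-1}\bigr]_{ij}=r^{-d_{ji}}\bigl[M^{d_{ji}}(rI-sM)^{-1}\bigr]_{ij}. \tag{3}
$$

If $d_{ji}=\infty$, this entry of the inverse vanishes and we put $\gamma_{ij}=0$.

Under Assumption 2, the second expression shows that $\gamma_{ij}$ is holomorphic near every hidden mode at which $rI-sM$ is invertible. Define

$$
\Gamma_\nu=m+\sum_{(s,r)\in\mathcal H}\ \sum_{i,j}\ \sum_{0\le a,b<\nu}\bigl|\partial_s^a\partial_r^b\gamma_{ij}(s,r)\bigr|^2,
$$

with $\Gamma_\nu=\infty$ if $rI-sM$ is singular at some hidden mode.

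At a hidden mode with $s\ne0$ we have $\gamma_{ij}=\lambda^{d_{ji}+1}[(\sigma I-M)^{-1}]_{ij}$. At one with $s=0$ we have $\gamma_{ij}=\mu^{d_{ji}+1}[M^{d_{ji}}]_{ij}$. Hence $\Gamma_1$ is comparable to the right-hand side of (1).

## IV. Optimal Cost Derivation

Let $\mathcal S$ be the set of power series in $s$, partitioned into $m\times m$ blocks, whose $(i,j)$ block is divisible by $s^{d_{ji}}$. The block is zero if $d_{ji}=\infty$. By Assumption 1(b), $\mathcal S$ is closed under products and contains $sM$.

For a matrix $F=\sum_{a,b}F_{ab}s^ar^b$ over $\mathcal O$, define

$$
F^M(s)=\sum_{a,b}s^{a+b}M^b\otimes F_{ab}\in\mathcal S .
$$

This substitution preserves sums and products. Since $\|M\|\le1$,

$$
\|F^MX\|_2,\ \|XF^M\|_2\le\Bigl(\sum_{a,b}\|F_{ab}\|\Bigr)\|X\|_2. \tag{4}
$$

The factor in (4) is finite and does not depend on the network.

Let $E_1=[\,I\ \ 0\,]$ be of size $n\times(n+p)$, and let $E_2=[\,I\ \ 0\,]^T$ be of size $(n+q)\times n$. Consider the following problems.

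**Problem 1.** $J_{\rm of}=\inf\{\|\Phi\|_2^2:\ \Phi\in\mathcal S,\ L^M\Phi=E_1^M,\ \Phi R^M=E_2^M\}$.

**Problem 2.** $J_{\rm c}=\inf\{\|X\|_2^2:\ X\in\mathcal S,\ L^MX=I\}$.

**Problem 3.** $J_{\rm e}=\inf\{\|X\|_2^2:\ X\in\mathcal S,\ XR^M=I\}$.

Complex coefficients may be allowed, because taking real parts preserves the constraints and does not increase the norm.

These are the system level equations of [11]. With unit weights and covariances, Problem 2 is the state-feedback problem with the given delays. Problem 3 is the problem in which the input is zero and each player estimates its own state by a time-invariant filter acting on $\mathcal I_i(k)$.

**Lemma 3.** Under Assumption 1, every node model satisfies

$$
\kappa^{-2}J_{\rm of}\le J^\star\le\kappa^2J_{\rm of},\qquad J_{\rm of}\ge\max\{J_{\rm c},J_{\rm e}\}.
$$

*Proof:* See Appendix D.

Each hidden mode forces an interpolation condition on Problem 2 or Problem 3.

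**Lemma 4.** Under Assumptions 1 and 2, $J_{\rm c}+J_{\rm e}\gtrsim\Gamma_1$.

*Proof:* See Appendix E.

Conversely, it is enough to satisfy the equations of Problem 1 to order $\nu$ at the roots of $\pi$. The remaining error can be removed at the price of a constant factor.

**Lemma 5.** Under Assumptions 1 and 2, $J_{\rm of}\lesssim\Gamma_\nu$, with $\nu$ as in Lemma 1.

*Proof:* See Appendix F.

## V. Main Results

Lemmas 1–5 together prove the following theorem.

**Theorem 1.** Let the node model satisfy Assumption 2. There is an integer $\nu\ge1$, depending only on the node model, such that every network satisfying Assumption 1 has

$$
\Gamma_1\lesssim J^\star\lesssim\Gamma_\nu .
$$

If the node model is regular, which is the case for almost every model, then

$$
J^\star\asymp\Gamma_1\asymp J_{\rm c}+J_{\rm e}, \tag{5}
$$

and in particular (1) holds.

The first corollary needs no assumption on the node model.

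**Corollary 1.** For any node model, the following are equivalent:

(a) $J^\star/m$ is bounded over all networks satisfying Assumption 1.

(b) $J^\star/m$ is bounded over one-way rings.

(c) There are no hidden modes.

*Proof:* If (c) holds, then Assumption 2 holds and $\Gamma_\nu=m$, which gives (a). Clearly (a) implies (b).

Suppose now that $\xi L(s_0,r_0)=0$ for a nonzero row vector $\xi$ and a point of the bidisc. Let $X$ be feasible for Problem 2 on the ring, and fix a block column $j$. For $t<m$, that column of $X_t$ is supported on the nodes $j,\dots,j+t$. Put

$$
\widehat X_t(s,r)=\sum_{l=0}^t[X_t]_{j+l,\,j}\,s^{t-l}r^l,\qquad L_1=L-L(0,0).
$$

No signal has gone around the ring by time $t<m$, so the constraint gives

$$
L(\widehat X_0+\dots+\widehat X_t)=I+L_1\widehat X_t .
$$

Evaluating at $(s_0,r_0)$ and multiplying by $\xi$ shows that $\|\widehat X_t(s_0,r_0)\|\gtrsim1$. By the Cauchy–Schwarz inequality, $\sum_l\|[X_t]_{j+l,j}\|_F^2\gtrsim1/(t+1)$. Summing over $t$ and $j$ and using Lemma 3 gives $J^\star/m\gtrsim\log m$.

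For an unobservable point, apply the same argument to the transpose of Problem 3. Hence (b) implies (c). ∎

If a hidden mode has $|r|\le|s|$, some admissible $M$ has the eigenvalue $r/s$. The corresponding plant cannot be stabilized even by a centralized controller. In all other cases with hidden modes, the ring is essentially the worst network.

**Corollary 2.** Suppose that $\mathcal H\ne\emptyset$ and that $|s|<|r|$ at every hidden mode. Let $\varrho=\min_{\mathcal H}|r|$. Every network satisfying Assumption 1 whose finite delays are at most $D$ has

$$
J^\star/m\lesssim\sum_{t=0}^D(1+t)^{2\nu-2}\varrho^{-2t}.
$$

The one-way ring with $D+1$ players has $J^\star/m\gtrsim\sum_{t=0}^D\varrho^{-2t}$. For regular models the two bounds match.

*Proof:* The hypothesis implies Assumption 2. By (3), the numbers $\gamma_{ij}$ with $d_{ji}=t$ are entries of $r^{-t}M^t(rI-sM)^{-1}$. At a hidden mode, the derivatives of this matrix that enter $\Gamma_\nu$ have spectral norm $\lesssim(1+t)^{\nu-1}\varrho^{-t}$. The upper bound follows from $\|\cdot\|_F^2\le m\|\cdot\|^2$.

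On the ring,

$$
(rI-sM)^{-1}=\frac{1}{r^m-s^m}\sum_{t=0}^{m-1}r^{m-1-t}s^tM^t. \tag{6}
$$

Thus $|\gamma_{ij}|\ge\frac12|r|^{-d_{ji}-1}$, which gives the lower bound. ∎

**Remark 1.** Both sums in (1) have a physical meaning. The second describes disturbances that reach player $i$ at the same moment as the news of them.

For the first, suppose $\xi(A_0+\sigma A_1)=\lambda\xi$ and $\xi B=0$. Apart from noise, the variables $z_i=\xi x_i$ and $\omega_i=\xi A_1x_i$ obey

$$
z(k+1)=\lambda z(k)-(\sigma I-M)\omega(k).
$$

Cancelling a unit disturbance at node $j$ requires the action $[(\sigma I-M)^{-1}]_{ij}$ at node $i$. Waiting $d_{ji}$ steps multiplies this action by $\lambda^{d_{ji}}$. Theorem 1 says that a regular model has no obstacles other than these and their duals.

**Remark 2.** Exact separation of estimation and control fails under delayed sharing [1]. For regular models, (5) restores it at the level of costs, up to a constant. Also, each term of (1) involves a single delay, so the formula shows which pairs of players need faster communication.

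**Remark 3.** Suppose $q,p\ge2$, and let $\bar\mu$ be the spectral radius of $A_1$. By Lemma 2, almost every node model has

$$
J^\star\asymp\sum_{i,j}\bar\mu^{\,2d_{ji}}\bigl|[M^{d_{ji}}]_{ij}\bigr|^2 .
$$

The diagonal terms contribute $m$, and the whole sum is $\lesssim m$ if $\bar\mu<1$.

**Remark 4.** The theorem also covers the non-identical subsystems of [1] when all $B_i$ and $C_i$ are square and invertible. Absorb these matrices into $Q$ and $V$. Treat each scalar state as a node, with zero delay inside each player. Then use the regular model $(0,a,1,1)$ with $a=\max\{1,\|A\|\}$ and $M=A/a$. This gives

$$
J^\star\asymp\sum_{i,j}\bigl\|[A^{d_{ji}}]_{ij}\bigr\|_F^2 ,
$$

with constants depending only on $\kappa$, on $\|A\|$ and on a bound for $\|B_i^{\pm1}\|$ and $\|C_i^{\pm1}\|$.

## VI. Examples

**The ring of [1].** The example in [1] has $A_0=2$ and $A_1=B=C=1$, with $M$ the cyclic shift. Here $L=[\,1-2s-r\ \ -s\,]$, so the model is regular and its only hidden mode is $(0,1)$.

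By (1), $J^\star$ is comparable to the number of pairs with $d_{ji}=(i-j)\bmod m$. Counting these pairs gives Table I, for any weights satisfying Assumption 1(c). In the last row, $\ell\ge2$ divides $m$.

*Table I. Cost per player for the $m$-player version of the example in [1].*

| Information pattern | Order of $J^\star/m$ |
|---|---|
| Centralized, or one-step sharing | $1$ |
| One-way ring | $m$ |
| Two-way ring | $m$ |
| One-way ring with a link $i\to i+2$ at every $\ell$-th node | $\ell$ |

The small loss reported for three players therefore does not persist on large rings. Adding all $m$ reverse links leaves the order of the cost unchanged, whereas $m/\ell$ forward links reduce it to $\ell$ per player.

**No fixed speed is enough.** Let $1<\sigma<\lambda$ and take

$$
A_0=\begin{bmatrix}\lambda&\sigma\\0&0\end{bmatrix},\quad A_1=\begin{bmatrix}0&-1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=I .
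$$

The minors of $L$ are $1-\lambda s$, $-s(1-\lambda s)$ and $-s(r-\sigma s)$. The model is regular, with the single hidden mode $(1/\lambda,\sigma/\lambda)$.

Let $M$ be the cyclic shift, and let messages travel $c\ge1$ hops per step. Thus $d_{ji}=\lceil t/c\rceil$ with $t=(i-j)\bmod m$. By (1) and (6),

$$
J^\star/m\asymp\sum_{t=0}^{m-1}\bigl(\lambda^{1/c}/\sigma\bigr)^{2t}.
$$

The centralized cost per player is bounded. With delays, it is bounded if and only if $c>\log\lambda/\log\sigma$, and it grows exponentially below that speed. For $\lambda=2$ and $\sigma=1.01$, the threshold is about 70 hops per step. It tends to infinity as $\sigma\downarrow1$, although one hop per step already makes the problem partially nested.

## VII. Conclusion

Under Assumption 1, and for almost every node model, the optimal output-feedback cost with delayed sharing is given up to constants by the explicit sum (1). Whether the cost per player stays bounded over all networks is decided by the hidden modes, and can be tested on one-way rings.

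We have not optimized the constants. For models that are not regular, our bounds differ by derivative terms. Hidden modes with $|s|=1$ are covered only by Corollary 1. A corresponding formula for non-identical subsystems that are not fully actuated and sensed remains open.

## Appendix

### A. Preliminaries

**Proposition 1** ([14]). Let $f,h_1,\dots,h_l\in\mathcal O$.

(a) (Cartan's Theorem B.) Suppose that at every point of the bidisc the germ of $f$ lies in the ideal generated by the germs of the $h_i$. Then $f=\sum_ia_ih_i$ with $a_i\in\mathcal O$.

(b) (Local Nullstellensatz.) If $f$ vanishes at an isolated common zero of the $h_i$, then some power of $f$ lies in the ideal of germs that they generate at that point.

If the gradients of the $h_i$ span $\mathbb C^2$ at the point in (b), then two of the $h_i$ are local coordinates, and the first power suffices.

**Proposition 2** ([15]). If a smooth family of maps is a submersion jointly in the argument and the parameter, then for almost every parameter the map is transverse to a given submanifold of the target.

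### B. Proof of Lemma 1

Let $h$ be the greatest common divisor of the minors of $L$. By Assumption 2, $h$ has no zero with $|s|=1$ and $|r|\le1$. By the argument principle, the number of zeros of $h(\cdot,r)$ in $|s|<1$ is the same for all $|r|\le1$. This number is zero at $r=0$, by stabilizability. Hence $h$ has no zero in the bidisc.

Polynomials in two variables without a common factor have finitely many common zeros. So the uncontrollable points are finite in number, and each is an isolated common zero of the minors. The same holds for $R$.

The polynomials $\pi$ and $\pi_\zeta g_\zeta$ vanish on $\mathcal H$. By Proposition 1, their $l$-th powers lie in $\mathfrak c\cap\mathfrak o$ for some $l$. Thus $\nu=2l$ works.

Now let the model be regular. By condition 1 and Proposition 1, $\mathfrak c$ contains every polynomial that vanishes at the uncontrollable points. Likewise, $\mathfrak o$ contains every polynomial that vanishes at the unobservable points.

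By condition 2, $\pi=\pi_c\pi_o$, where the two factors collect the $s$-coordinates of the two kinds of points. Then $\pi_c\in\mathfrak c$ and $\pi_o\in\mathfrak o$. If $\zeta$ is a root of $\pi_c$, then $\pi_\zeta g_\zeta$ is the product of $g_\zeta\pi_c/(s-\zeta)\in\mathfrak c$ and $\pi_o\in\mathfrak o$. The case of a root of $\pi_o$ is symmetric. ∎

### C. Proof of Lemma 2

First allow complex models. For $s\ne0$, the map $(A_0,B)\mapsto L(s,r)$ is a submersion onto the $n\times(n+q)$ matrices. The matrices of rank $n-l$ form a submanifold of complex codimension $l(l+q)$. By Proposition 2, for almost every model the map $(s,r)\mapsto L$ on $\{s\neq0\}$ is transverse to all these submanifolds.

The domain has dimension two, so the rank can drop only if $q=1$, and then only by one. At a matrix of rank $n-1$, the differentials of the maximal minors span the conormal space of that submanifold. Transversality therefore gives condition 1 for $s\ne0$. The same argument applies to $R$. Applied to $Z$, it shows that $\operatorname{rank}Z\ge n-1$ for $s\ne0$.

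The exceptional complex models form a constructible null set, so they lie in a proper algebraic subset. The real points of that subset are also a null set. From now on the models are real.

Almost every $A_1$ has distinct nonzero eigenvalues, and almost every model has $(A_0,B,C)$ and $(A_1,B,C)$ minimal. Then no unobservable point has $s=0$. At $(0,1/\mu)$ we have $\partial_r\det Z\ne0$ and $\operatorname{adj}(Z)B\ne0$. The entries of $s\operatorname{adj}(Z)B$ are minors of $L$ up to sign, so condition 1 holds there too. In particular, $L$ and $R$ lose rank at only finitely many points of $\mathbb C^2$.

For condition 2, fix a generic $(A_0,A_1,B)$, and let $\zeta\ne0$ be the $s$-coordinate of an uncontrollable point. Since $A_1$ is invertible, $Z(\zeta,r)$ is singular for only finitely many $r$. Each time its kernel is a line, and almost every $C$ annihilates none of these lines.

Finally, replacing $A_0$ by $cA_0$ with $c>0$ moves each point of rank loss from $(s,r)$ to $(s/c,r)$. Only finitely many values of $c$ put such a point on $|s|=1$. By Fubini's theorem in polar coordinates, Assumption 2 holds almost everywhere. ∎

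### D. Proof of Lemma 3

We drop the superscript $M$ in this proof. With $\widetilde w(k)=w(k-1)$, the plant is $Zx=sBu+\widetilde w$. Its output is $y=y^0+Pu$, where

$$
y^0=CZ^{-1}\widetilde w+v,\qquad P=sCZ^{-1}B\in s\mathcal S .
$$

If $u=\Theta y^0$ for a causal linear map $\Theta$, then the map from $(\widetilde w,v)$ to $(x,u)$ is

$$
\Phi=\begin{bmatrix}Z^{-1}&0\\0&0\end{bmatrix}+\begin{bmatrix}sZ^{-1}B\\I\end{bmatrix}\Theta\begin{bmatrix}CZ^{-1}&I\end{bmatrix}. \tag{7}
$$

This map satisfies $L\Phi=E_1$ and $\Phi R=E_2$. Conversely, solving these equations block by block gives (7), with $\Theta$ the lower right block of $\Phi$.

*Upper bound.* Let $\Phi$ be real and feasible for Problem 1. The controller $(I+\Theta P)^{-1}\Theta$ lies in $\mathcal S$, so it is admissible. Its closed loop is $\Phi$, and its cost is at most $\kappa^2\|\Phi\|_2^2$.

*Lower bound.* Take any admissible strategy with $J<\infty$. As in [2], induction on $k$ shows that $u_i(k)$ is a function of $\{y^0_j(t):t\le k-d_{ji}\}$. The induction uses $P\in s\mathcal S$ and the triangle inequality for the delays.

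Project $x(k)$ and $u(k)$ orthogonally onto the linear span of the noises. This preserves the plant equation and does not increase the cost. By joint Gaussianity, the projection of $u_i(k)$ is a linear function of the same variables $y_j^0(t)$.

The projected closed loop is thus of the form (7) with a time-varying $\Theta$. Its kernel $\Phi(k,k')$ obeys the delay constraints, and

$$
\frac1N\sum_{k<N}\sum_{k'\le k}\|\Phi(k,k')\|_F^2\le\kappa^2J+o(1). \tag{8}
$$

Put $\Phi^N_t=N^{-1}\sum_{k=t}^{N-1}\Phi(k,k-t)$. By convexity, $\sum_t\|\Phi^N_t\|_F^2$ is at most the left-hand side of (8).

The equations $L\Phi=E_1$ and $\Phi R=E_2$ are shift invariant and of degree one in $s$. For each $t$, the averages therefore satisfy them up to one boundary term, of norm $O(\|\Phi(k,k')\|/N)$ for some $k<N$. By (8), this term is $O(N^{-1/2})$.

A coefficientwise subsequential limit of $\Phi^N$ is then feasible for Problem 1. By Fatou's lemma, its squared norm is at most $\kappa^2J$.

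Finally, the first block column of a feasible $\Phi$ is feasible for Problem 2, and its first block row is feasible for Problem 3. ∎

### E. Proof of Lemma 4

Let $X$ be feasible for Problem 2 with $\|X\|_2<\infty$. By (4), $\|X\|_2^2\gtrsim m$.

Let $(s_0,r_0)$ be an uncontrollable point. Choose a row vector $\xi$ and a column vector $\eta$ with $\xi L(s_0,r_0)=0$ and $\xi\eta=1$. Since $L$ is affine,

$$
\xi L(s,r)=(s-s_0)\alpha+(r_0-r)\beta
$$

for constant row vectors $\alpha$ and $\beta$. Multiply $L^MX=I$ by $I\otimes\xi$ on the left and by $I\otimes\eta$ on the right. This gives

$$
(s-s_0)U+(r_0I-sM)Y=I, \tag{9}
$$

where $U=(I\otimes\alpha)X(I\otimes\eta)$ and $Y=(I\otimes\beta)X(I\otimes\eta)$ lie in $\mathcal S$. Both have norm $\lesssim\|X\|_2$.

For finite $d_{ji}$, write $Y_{ij}=s^{d_{ji}}h_{ij}(s)$. We claim that $h_{ij}(s_0)=\gamma_{ij}(s_0,r_0)$.

- If $s_0\ne0$, evaluate (9) at $s_0$, which is allowed because $|s_0|<1$. Then $r_0I-s_0M$ is invertible with inverse $Y(s_0)$, and the claim follows.
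- If $s_0=0$, then $(r_0I-sM)^{-1}\in\mathcal S$ as a power series. By (9), $Y-(r_0I-sM)^{-1}\in s\mathcal S$. Comparing the coefficients of $s^{d_{ji}}$ gives the claim.

By the Cauchy–Schwarz inequality, $|h_{ij}(s_0)|^2\le\|h_{ij}\|_2^2/(1-|s_0|^2)$. Hence

$$
\sum_{i,j}|\gamma_{ij}(s_0,r_0)|^2\lesssim\|X\|_2^2 .
$$

For an unobservable point, transpose Problem 3. This replaces $L$ by the affine matrix $R^T$ and transposes $M$ and the delays. The sum $\sum_{i,j}|\gamma_{ij}|^2$ is unchanged, so the same argument bounds it by a constant times $J_{\rm e}$. Summing over the finite set $\mathcal H$ completes the proof. ∎

### F. Proof of Lemma 5

We may assume $\Gamma_\nu<\infty$.

*Step 1: an algebraic identity.* Let $f=f_cf_o$ with $f_c\in\mathfrak c$ and $f_o\in\mathfrak o$. By Cramer's rule, there are matrices $F$ and $G$ over $\mathcal O$ with $LF=f_cI$ and $GR=f_oI$. If $N_1R=LN_2$, direct multiplication shows that

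$$
\Delta=f_oFN_1+f_cN_2G-FLN_2G\quad\text{satisfies}\quad L\Delta=fN_1,\quad\Delta R=fN_2. \tag{10}
$$

This holds for matrices $N_1,N_2$ over $\mathcal O$. It also holds for $N_1,N_2\in\mathcal S$, with $L,R,F,G$ replaced by $L^M,R^M,F^M,G^M$, provided that $f_c$ and $f_o$ depend on $s$ alone. In that case they act as scalars, so $N_1$ and $N_2$ need not commute with $M$.

*Step 2: a solution at the roots of $\pi$.* We have $E_1R=Z=LE_2$. By Lemma 1 and (10), there are matrices $\Phi_\zeta$ over $\mathcal O$ with

$$
L\Phi_\zeta=(\pi_\zeta g_\zeta)^\nu E_1,\qquad\Phi_\zeta R=(\pi_\zeta g_\zeta)^\nu E_2. \tag{11}
$$

By the Chinese remainder theorem, there are polynomials $\chi_\zeta(s)$, divisible by $\pi_\zeta^\nu$, such that $\chi_\zeta\pi_\zeta^\nu\equiv1$ modulo $(s-\zeta)^\nu$. These choices depend only on the node model.

Let $\mathcal S_\zeta$ consist of the matrices of germs at $\zeta$ whose $(i,j)$ block is $s^{d_{ji}}$ times a holomorphic germ. The block is zero if $d_{ji}=\infty$. This set is closed under products.

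By partial fractions, $g_\zeta(sM)^{-\nu}$ is a fixed linear combination of the matrices $(\rho I-sM)^{-b-1}$ with $(\zeta,\rho)\in\mathcal H$ and $0\le b<\nu$. By (3),

$$
s^{-d_{ji}}\bigl[(\rho I-sM)^{-b-1}\bigr]_{ij}=\frac{(-1)^b}{b!}\,\partial_r^b\gamma_{ij}(s,\rho).
$$

Hence $g_\zeta(sM)^{-\nu}\in\mathcal S_\zeta$.

Define a polynomial matrix $Y_\zeta\in\mathcal S$ entry by entry. For finite $d_{ji}$, take the Taylor polynomial of degree $\nu-1$ at $\zeta$ of $s^{-d_{ji}}[g_\zeta(sM)^{-\nu}]_{ij}$, and multiply it by $s^{d_{ji}}$. Set the other entries to zero. Then

$$
Y_\zeta-g_\zeta(sM)^{-\nu}\in(s-\zeta)^\nu\mathcal S_\zeta,\qquad\|Y_\zeta\|_2^2\lesssim\Gamma_\nu .
$$

Now put

$$
\Phi^0=\sum_\zeta\chi_\zeta\,\Phi_\zeta^M\,(Y_\zeta\otimes I)\in\mathcal S,
$$

which is zero if $\mathcal H$ is empty. By (4), $\|\Phi^0\|_2^2\lesssim\Gamma_\nu$.

Modulo $(s-\zeta)^\nu\mathcal S_\zeta$, the matrix $\Phi^0$ equals $\chi_\zeta\Phi_\zeta^M\bigl(g_\zeta(sM)^{-\nu}\otimes I\bigr)$. Since $g_\zeta(sM)^{-\nu}$ commutes with $M$, equation (11) shows that both residuals

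$$
E_1^M-L^M\Phi^0\qquad\text{and}\qquad E_2^M-\Phi^0R^M
$$

lie in $(s-\zeta)^\nu\mathcal S_\zeta$ for every $\zeta$.

*Step 3: removing the residuals.* Write the residuals as $\pi^\nu N_1$ and $\pi^\nu N_2$. By Step 2, $N_1$ and $N_2$ are holomorphic near the closed unit disc.

They also lie in $\mathcal S$. Indeed, division by $s-\zeta$ with $\zeta\ne0$ does not change orders of vanishing at the origin. If $0$ is a root of $\pi$, the residuals lie in $s^\nu\mathcal S_0$.

By Assumption 2, $\pi$ has no root on the unit circle. Parseval's identity and (4) then give

$$
\|N_1\|_2^2+\|N_2\|_2^2\lesssim m+\|\Phi^0\|_2^2 .
$$

Moreover $N_1R^M=L^MN_2$, because each side multiplied by $\pi^\nu$ equals $Z^M-L^M\Phi^0R^M$.

By Lemma 1, $\pi^\nu=f_cf_o$ with factors that depend on $s$ alone. So (10) yields $\Delta\in\mathcal S$ with

$$
L^M\Delta=\pi^\nu N_1,\qquad\Delta R^M=\pi^\nu N_2 .
$$

By (4), $\|\Delta\|_2^2\lesssim\Gamma_\nu$. Thus $\Phi=\Phi^0+\Delta$ is feasible for Problem 1, and $\|\Phi\|_2^2\lesssim\Gamma_\nu$. ∎
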